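# A Newton approach for semi-infinite programming without second order conditions in the convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the local convergence of a Newton-type method for generalized semi-infinite programs with convex lower level functions and locally Lipschitz second derivatives. Stein and Tezel proved quadratic convergence of the semismooth Newton method under the Reduction Ansatz and strong stability. We show that superlinear convergence is possible with no second order or growth condition in the lower level. Linear independence of the active gradients and strict complementarity may fail in both levels. We assume basic lower level multipliers, a weak second order condition in the upper level, and a uniqueness property which holds whenever the lower level maximizers are unique. The method alternates convex subproblems with a truncated Gauss-Newton step, and it needs a small tolerance and a good starting point. It converges q-quadratically if the lower level problems also satisfy the ordinary second order sufficient condition. Without that condition, no deterministic method with a bounded number of derivative evaluations per iteration is locally superlinearly convergent on the whole problem class.

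**Keywords** Generalized semi-infinite optimization · Newton method · Reduction Ansatz · Degenerate lower level problem · Superlinear convergence

**AMS subject classifications** 90C34 · 90C46 · 49M15 · 65K05

## 1 Introduction

We are concerned with fast local methods for the generalized semi-infinite program

$$GSIP:\quad \text{minimize } f(x)\quad\text{subject to}\quad x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_i(x,y)\le 0\ \text{ for all } y\in Y_i(x),\ i\in I\},$$

$$Y_i(x)=\{y\in\mathbb R^m\mid v_{ij}(x,y)\le0,\ j\in Q\},$$

with $I=\{1,\dots,p\}$ and $Q=\{1,\dots,q\}$. Throughout, all defining functions have locally Lipschitz second derivatives. A survey of the problem class is given in [18].

Qi, Wu and Zhou [15] applied the semismooth Newton method to the Karush-Kuhn-Tucker (KKT) system of standard semi-infinite programs. Stein and Tezel [19] extended this to *GSIP* with convex lower level problems. They proved that the system is CD-regular under the Reduction Ansatz in the lower level and the Robinson condition in the upper level. Their sequel [20] dispenses with lower level strict complementarity, but it still uses a locally reduced problem and again establishes CD-regularity. The quadratically convergent discretization method of Seidel and Küfer [17] also relies on the Reduction Ansatz. A reformulation without complementarity conditions is studied in [4].

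Local reduction needs curvature in the lower level, and this is missing in simple applications. If a superellipse is inscribed in a polygon with a horizontal side and touches that side, the contact is flat, and the Jacobian of the KKT system has a zero column (Example 5.2). Fast methods for degenerate finite problems do not close this gap. They rest on second order conditions [6, 9, 21] or on Hölder error bounds [11]. A smooth convex lower level problem may be flat to infinite order, and then neither is available.

The present article has three aims.

1. We prove local superlinear convergence with no second order or growth condition in the lower level (Theorem 4.3). The hypotheses are convexity of the lower level functions, basic lower level multipliers, a uniqueness property of the active indices, and a weak upper level second order condition.
2. We obtain the quadratic rate of [19] when the ordinary lower level second order sufficient condition is added. Linear independence and strict complementarity are not needed in either level.
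3. We show that evaluating derivatives at boundedly many points per iteration cannot achieve the first result (Proposition 5.4). The semismooth Newton method therefore has to be modified, and our modification solves convex subproblems.

Several ingredients are known. Constraint identification by thresholds is treated in [5]. Overdetermined defining systems solved by Gauss-Newton steps appear in [9, 10], and Newton steps with truncated singular value decompositions in [22]. Proximal steps precede Newton steps in [7, 12], and our subproblem is modeled on the proximal method of multipliers [16].

The new point is that the lower level variables need not be computed accurately. By convexity, the error of Newton's linearization is controlled by the lower level *optimality gap*, however far the current index is from the true one in comparison. We derive this from Glaeser's argument for nonnegative functions [8].

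Section 2 contains this estimate. Section 3 describes the multiplier structure of *GSIP* and sets up a defining system. The convergence theorem is proved in Sect. 4. Section 5 presents examples and the lower bound, and Sect. 6 closes with some remarks. The appendix relates our second order condition to quadratic growth.

## 2 Preliminaries on Newton steps with singular Jacobians

We write $D$ for Jacobians, $\nabla$ for their transposes, and $a_+$ for the componentwise positive part. Norms are Euclidean, and $B(a,1)$ is the closed unit ball around $a$.

A semismooth function is *CD-regular* at a zero if all matrices in its Clarke generalized Jacobian there are nonsingular. The semismooth Newton method then converges locally q-superlinearly, and q-quadratically under strong semismoothness [14].

Our Jacobians will be singular. Let $W^\dagger$ denote the Moore-Penrose inverse of $W$. For $\tau>0$, let $W_\tau^\dagger$ be the Moore-Penrose inverse of the matrix obtained from $W$ by setting all singular values $\le\tau$ to zero.

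**Lemma 2.1** *If $\tau>0$ is smaller than all positive singular values of $\bar W$, then $W^\dagger_\tau=\bar W^\dagger+O(\|W-\bar W\|)$ as $W\to\bar W$.*

*Proof* We have $W_\tau^\dagger=\chi(W^TW)W^T$, where $\chi(\lambda)=1/\lambda$ for $\operatorname{Re}\lambda>\tau^2$ and $\chi(\lambda)=0$ otherwise. The function $\chi$ is holomorphic near the spectrum of $\bar W^T\bar W$. By Cauchy's integral formula, $W_\tau^\dagger$ depends smoothly on $W$ near $\bar W$. □

The next lemma is the key estimate. It concerns the full gradient with respect to $(x,y)$, although convexity is assumed only in $y$.

**Lemma 2.2** *Let $h\in C^2(\mathbb R^n\times\mathbb R^m)$ be convex in $y$ for each $x$. Let $\ell>0$ be a Lipschitz constant of $\nabla^2h$ on the ball of radius $2$ around $\bar w$. For $\hat u=(0,u)$ with $\|u\|\le1$ put*

$$R=h(\bar w+\hat u)-h(\bar w)-Dh(\bar w)\hat u,\qquad r=\|\nabla h(\bar w+\hat u)-\nabla h(\bar w)-\nabla^2h(\bar w)\hat u\|.$$

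*Then $r\le\min\{\ell\|u\|^2/2,\ 2\sqrt{\ell\|u\|R}\,\}$.*

*Proof* The first bound is Taylor's theorem. For the second, assume $r>0$. For $\theta\in(0,1)$ define

$$\beta_\theta(w)=h(w+\hat u)-h(w)-\frac{h(w+\theta\hat u)-h(w)}{\theta}.$$

Convexity in $y$ gives $\beta_\theta\ge0$, and $\|\nabla^2\beta_\theta\|\le2\ell\|u\|$ on $B(\bar w,1)$. A step of length $t\in(0,1]$ from $\bar w$ in the direction $-\nabla\beta_\theta(\bar w)$ therefore yields

$$0\le\beta_\theta(\bar w)-t\|\nabla\beta_\theta(\bar w)\|+\ell\|u\|t^2 .$$

Letting $\theta\to0$ we get $tr\le R+\ell\|u\|t^2$. By the first bound, $t=r/(2\ell\|u\|)$ is at most $1$. This choice gives $r^2\le4\ell\|u\|R$. □

## 3 Optimality conditions without the Reduction Ansatz

### 3.1 The lower level problems

For $i\in I$, the lower level problem $Q_i(x)$ consists in maximizing $g_i(x,\cdot)$ over $Y_i(x)$. Its optimal value is $\varphi_i(x)$, with $\sup\emptyset=-\infty$, and its Lagrangian is

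$$\mathcal L_i(x,y,\gamma)=g_i(x,y)-\sum_j\gamma_jv_{ij}(x,y).$$

We put $h_{i0}=-g_i$, $h_{ij}=v_{ij}$ for $j\in Q$, and $h_i=(h_{i0},\dots,h_{iq})$. To treat the objective in the same notation we set $\mathcal L_0=f$. The following assumption is in force from now on.

**Assumption 3.1** All functions $h_{ij}(x,\cdot)$ are convex for every $x\in\mathbb R^n$.

This is the standing assumption of [19], except that we ask for convex functions $v_{ij}(x,\cdot)$ and not only for convex sets $Y_i(x)$.

### 3.2 The semismooth system

With the min function or the Fischer-Burmeister function $\psi$, the KKT conditions of both levels read $T(x,\mu,y,\gamma)=0$. Here $T$ has the components

$$\nabla f(x)+\sum_{i\in I}\mu_i\nabla_x\mathcal L_i(x,y^i,\gamma^i),\quad \psi(\mu_i,-g_i(x,y^i)),\quad \nabla_y\mathcal L_i(x,y^i,\gamma^i),\quad\psi(\gamma^i_j,-v_{ij}(x,y^i)).$$

The Reduction Ansatz requires linear independence of the active gradients, strict complementarity and the second order sufficient condition at each active index. The value functions $\varphi_i$ are then locally $C^2$. The Robinson condition requires linear independence and the strong second order sufficient condition for the resulting finite problem.

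**Theorem 3.2** ([19, Theorem 4.2]) *If the Reduction Ansatz and the Robinson condition hold at a zero of $T$, then $T$ is CD-regular there.*

### 3.3 Basic multipliers and circuits

A *reference point* consists of $\bar x\in M$ and, for each $i\in I$, a KKT pair $(\bar y^i,\bar\gamma^i)$ of $Q_i(\bar x)$ whose multiplier is *basic*. This means that the gradients $\nabla_yv_{ij}(\bar x,\bar y^i)$ with

$$j\in J_i=\{j\in Q\mid\bar\gamma^i_j>0\}$$

are linearly independent. Let $A_i$ be the matrix with these columns. By Carathéodory's theorem, a basic multiplier exists whenever any multiplier exists, for instance under Slater's condition. Other active constraints may have dependent gradients.

We put $\bar w^i=(\bar x,\bar y^i)$ and $I_0=\{i\in I\mid g_i(\bar w^i)=0\}$. For $i\in I_0$ we regard $\gamma^i$ as a vector indexed by $J_i$. With $\gamma_0^i=\bar\gamma^i_0=1$ and $J_i^0=\{0\}\cup J_i$ we have $\mathcal L_i=-\sum_{j\in J_i^0}\gamma_j^ih_{ij}$. A bar on $\mathcal L_i$ indicates evaluation at $(\bar w^i,\bar\gamma^i)$. The set of active indices is

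$$Y_0^i=\{y\mid h_i(\bar x,y)\le0\}.$$

For $i\in I_0$ and $j\in J_i^0$ define

$$R_{ij}(y)=h_{ij}(\bar x,y)-D_yh_{ij}(\bar w^i)(y-\bar y^i),\qquad R_i(y)=-\mathcal L_i(\bar x,y,\bar\gamma^i).$$

Convexity gives $R_{ij}\ge0$, and the KKT conditions give

$$R_i(y)=\sum_{j\in J_i^0}\bar\gamma_j^ih_{ij}(\bar x,y)=\sum_{j\in J_i^0}\bar\gamma^i_jR_{ij}(y)\ge0 .$$

All weights in these sums are positive. Hence there is $\kappa>0$ with

$$0\le R_{ij}(y)\le\kappa R_i(y),\qquad |h_{ij}(\bar x,y)|\le\kappa\|h_i(\bar x,y)_+\|\qquad(j\in J_i^0,\ y\in\mathbb R^m).\tag{1}$$

We measure the lower level optimality gap by

$$\Theta_i(y)=R_i(y)+\|h_i(\bar x,y)_+\|^2 .$$

This function is nonnegative, and its zero set is $Y_0^i$. Only for statements about rates will we use the following condition, where $r\ge2$.

**(G$_r$)** There is $c>0$ with $\Theta_i(y)\ge c\|y-\bar y^i\|^r$ for all $y$ near $\bar y^i$.

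Since $Y_0^i$ is convex, (G$_r$) implies $Y_0^i=\{\bar y^i\}$. Conversely, if the data are real analytic and $Y^i_0=\{\bar y^i\}$, then (G$_r$) holds for some $r$ by the Łojasiewicz inequality [2, Theorem 6.4].

The ordinary second order sufficient condition for $Q_i(\bar x)$ at $(\bar y^i,\bar\gamma^i)$ implies (G$_2$). Indeed, suppose that $y^k\to\bar y^i$ with $\Theta_i(y^k)=o(\|y^k-\bar y^i\|^2)$. Any limit direction $\eta$ of $y^k-\bar y^i$ satisfies $D_yh_{ij}(\bar w^i)\eta\le0$ for $j=0$ and all active $j$. So $\eta$ is a critical direction, and it also satisfies $\eta^T\nabla^2_{yy}\bar{\mathcal L}_i\eta=0$.

In the upper level, put $b_i=\nabla_x\bar{\mathcal L}_i$ for $i\in\{0\}\cup I_0$. The cone of Fritz John multipliers is

$$\Lambda=\Big\{\mu\ge0\ \Big|\ \sum_{i\in\{0\}\cup I_0}\mu_ib_i=0\Big\}.$$

We call $C\subset\{0\}\cup I_0$ a *circuit* if the kernel of the matrix $(b_i)_{i\in C}$ is spanned by one vector $\bar\mu^C$ with positive entries. We normalize the entry with index $\min C$ to $1$. Proper subfamilies of $(b_i)_{i\in C}$ are linearly independent. Extended by zeros, the vectors $\bar\mu^C$ generate the extreme rays of $\Lambda$, so each $\mu\in\Lambda$ is a nonnegative combination of them.

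We write $C'=C\setminus\{0\}$. Let $P$ be the union of all sets $C'$, and let $N=I_0\setminus P$. Thus $N$ consists of the active constraints whose multiplier vanishes throughout $\Lambda$.

### 3.4 A defining system

We use one copy of the active KKT equations for each circuit. The unknown $\omega$ consists of

- the point $x$ and the multipliers $\gamma=(\gamma^i)_{i\in P}$,
- for each circuit $C$, a vector $\mu^C$ with $\mu^C_{\min C}=1$ and indices $y^{C,i}$, $i\in C'$,
- indices $y^i$, $i\in N$.

The function $F(\omega)$ has the components

$$\begin{aligned}
&\textstyle\sum_{i\in C}\mu_i^C\nabla_x\mathcal L_i(x,y^{C,i},\gamma^i)&&\text{for each circuit }C,\\
&\nabla_y\mathcal L_i(x,y^{C,i},\gamma^i),\quad h_{ij}(x,y^{C,i})&&\text{for each circuit }C,\ i\in C',\ j\in J_i^0,\\
&h_{ij}(x,y^i)&&\text{for } i\in N,\ j\in J_i^0 .
\end{aligned}$$

It vanishes at the point $\bar\omega$ formed from $\bar x,\bar\gamma^i,\bar\mu^C,\bar y^i$, and $DF$ is locally Lipschitz. In the setting of Theorem 3.2 there is exactly one circuit. If upper level strict complementarity holds as well, then $F=0$ is the active part of $T=0$.

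Let $\bar W=DF(\bar\omega)$. Consider a direction $d=(\xi,\delta\gamma,\delta\mu,\eta)$ with $\delta\mu^C_{\min C}=0$. The components of $\bar Wd$ are

$$\sum_{i\in C}\bar\mu_i^C\big(\nabla^2_{xx}\bar{\mathcal L}_i\xi+\nabla^2_{xy}\bar{\mathcal L}_i\eta^{C,i}-\nabla_xv_{J_i}(\bar w^i)\delta\gamma^i\big)+\sum_{i\in C}\delta\mu^C_ib_i,\tag{2}$$

$$\nabla^2_{yx}\bar{\mathcal L}_i\xi+\nabla^2_{yy}\bar{\mathcal L}_i\eta^{C,i}-A_i\delta\gamma^i,\tag{3}$$

$$Dh_{ij}(\bar w^i)(\xi,\eta^{C,i})\qquad\text{and}\qquad Dh_{ij}(\bar w^i)(\xi,\eta^{i}).\tag{4}$$

Here $v_{J_i}=(v_{ij})_{j\in J_i}$. For $i=0$, the bracket in (2) is just $\nabla^2f(\bar x)\xi$.

## 4 Convergence of the Newton method

Put $H_0(\xi)=\xi^T\nabla^2f(\bar x)\xi$. For $i\in I_0$ define

$$H_i(\xi,\eta)=(\xi,\eta)^T\nabla^2_{(x,y)}\bar{\mathcal L}_i\,(\xi,\eta),\qquad E_i(\xi)=\{\eta\mid Dv_{J_i}(\bar w^i)(\xi,\eta)=0\}.$$

The affine space $E_i(\xi)$ is nonempty because $A_i$ has full column rank. The function $H_i(\xi,\cdot)$ is concave.

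**Assumption 4.1** The reference point has the following two properties.

**(A1)** For $i\in N$ we have $Y_0^i=\{\bar y^i\}$. For each circuit $C$, the relations
$$\sum_{i\in C}\mu_i\nabla_x\mathcal L_i(\bar x,y^i,\bar\gamma^i)=0,\qquad\mu_i>0\ (i\in C),\qquad y^i\in Y_0^i\ (i\in C')$$
imply $y^i=\bar y^i$ for all $i\in C'$.

**(A2)** For each $\xi\ne0$ with $b_i^T\xi=0$ for all $i\in I_0$, there are $\mu\in\Lambda$ and $\eta^i\in E_i(\xi)$ such that
$$\mu_0H_0(\xi)+\sum_{i\in I_0}\mu_iH_i(\xi,\eta^i)>0 .$$

Condition (A1) holds if the active lower level problems have unique maximizers, however flat these are. Condition (A2) is of the usual type for semi-infinite problems (cf. [3]). It is imposed only on a subspace, and the multiplier may depend on the direction.

The hypotheses of Theorem 3.2 imply Assumption 4.1. They give (G$_2$), and hence (A1). For (A2), take the KKT multiplier and $\eta^i=Dy^i(\bar x)\xi$, where $y^i(x)$ is the lower level maximizer. Then $H_i(\xi,\eta^i)=\xi^T\nabla^2\varphi_i(\bar x)\xi$, and the Robinson condition applies.

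**Algorithm 4.2** Choose $\tau>0$ and a starting point $x^0$, $(y^{i,0},\gamma^{i,0})_{i\in I}$.

*Step 1.* Set $I_0=\{i\mid g_i(x^0,y^{i,0})>-\tau\}$ and $J_i=\{j\mid\gamma_j^{i,0}>\tau\}$, and drop the other components of $\gamma^{i,0}$. Put $b_i^0=\nabla_x\mathcal L_i(x^0,y^{i,0},\gamma^{i,0})$.

Accept $C\subset\{0\}\cup I_0$ as a circuit if the Gram matrix of $(b^0_i)_{i\in C}$ has exactly one eigenvalue below $\tau^2$, counted with multiplicity, and a corresponding unit eigenvector has all entries larger than $\tau$. Let $\mu^{C,0}$ be this eigenvector, scaled so that $\mu^{C,0}_{\min C}=1$. Form $P$, $N$ and $F$ from these data, and set $k=0$.

*Step 2.* Write $(x,\gamma)=(x^k,\gamma^k)$. For each circuit $C$ put

$$S_C(x';\mu,y)=\sum_{i\in C}\mu_i\mathcal L_i(x',y^i,\gamma^i)-\sum_{i\in C'}\mu_i\|h_i(x,y^i)_+\|^2+\frac1{2\tau}\|x'-x\|^2 .$$

Let $(\mu^C,y^C)$ maximize

$$\Psi_C(\mu,y)=\min_{x'\in B(x^0,1)}S_C(x';\mu,y)\tag{5}$$

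subject to $\mu_{\min C}=1$, $\ \tfrac12\mu^{C,0}\le\mu\le2\mu^{C,0}$ and $y^i\in B(y^{i,0},1)$.

For each $i\in N$, let $y^i$ minimize over $B(y^{i,0},1)$ the function

$$\max_{j\in J_i^0}h_{ij}(x,y)+\|h_i(x,y)_+\|^2 .\tag{6}$$

*Step 3.* Let $\omega^k$ consist of $(x^k,\gamma^k)$ and the results of Step 2. Define $(x^{k+1},\gamma^{k+1})$ as the $(x,\gamma)$-part of

$$\omega^k-DF(\omega^k)^\dagger_\tau\,F(\omega^k).$$

Increase $k$ by one and return to Step 2.

All subproblems have solutions, by compactness. Problem (6) is convex. For $\gamma\ge0$, the function $S_C$ is a sum of perspective functions which are concave in the variables $(\mu_i,\mu_iy^i)$, and the constraints are convex in these variables. So maximizing (5) is a convex problem too. For small $\tau$ the inner minimization is strongly convex.

**Theorem 4.3** *Let Assumption 3.1 hold, and let Assumption 4.1 hold at a reference point. Then there is $\tau_0>0$ such that for each $\tau\in(0,\tau_0)$ the reference point has a neighborhood with the following property. For every starting point in it and every choice of solutions in Step 2, the errors*

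$$e_k=\|(x^k,\gamma^k)-(\bar x,\bar\gamma)\|$$

*of Algorithm 4.2 behave as follows.*

*(a) The sequence $(x^k,\gamma^k)$ converges to $(\bar x,\bar\gamma)$ q-superlinearly. The indices and multipliers computed in Step 2 converge to $\bar y^i$ and $\bar\mu^C$.*

*(b) If (G$_r$) holds for all $i\in I_0$, then $e_{k+1}=O(e_k^{1+1/r})$.*

*(c) If (G$_2$) holds for all $i\in I_0$, then $e_{k+1}=O(e_k^2)$. This is the case if these lower level problems satisfy the second order sufficient condition at $(\bar y^i,\bar\gamma^i)$.*

The proof occupies three lemmas. We first fix $\tau_0\le1$ below each of the following positive numbers:

- the values $-g_i(\bar w^i)$ for $i\notin I_0$, and $\bar\gamma^i_j$ for $j\in J_i$;
- the positive singular values of $\bar W$ and of all matrices $(b_i)_{i\in C}$ with $C\subset\{0\}\cup I_0$;
- the moduli of the nonzero entries of the unit kernel vectors of those matrices $(b_i)_{i\in C}$ whose kernel is one-dimensional.

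For $\tau<\tau_0$ and starting points close to the reference point, continuity shows that Step 1 returns the true sets $I_0$, $J_i$ and the true circuits. We may also assume

$$\|x^0-\bar x\|\le\tfrac12,\qquad\|y^{i,0}-\bar y^i\|\le\tfrac12,\qquad\tfrac12\bar\mu^C\le\mu^{C,0}\le2\bar\mu^C .$$

Then $(\bar\mu^C,\bar y)$ is feasible for (5), and all feasible $\mu$ lie between $\bar\mu^C/4$ and $4\bar\mu^C$. For $\|\gamma-\bar\gamma\|\le1$, the $x'$-Hessian of the first sum in $S_C$ is bounded on the feasible sets independently of $\tau$. After decreasing $\tau_0$, the function $S_C$ is thus strongly convex in $x'$ with modulus $1/(2\tau)$.

We now fix $\tau$ and study one iteration from $(x,\gamma)$, with $e=\|(x,\gamma)-(\bar x,\bar\gamma)\|$ small. Put $\Delta=x-\bar x$. Let $\rho_c$ be the largest of the distances $\|y^{C,i}-\bar y^i\|$. Let $\rho$ be the largest of $\rho_c$ and the distances $\|y^i-\bar y^i\|$, $i\in N$. Empty maxima are zero. All $O$-terms are uniform in the starting point and in the choice of solutions.

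The first lemma takes the place of CD-regularity. The matrix $\bar W$ may have a large kernel, but this kernel does not involve $x$ or $\gamma$.

**Lemma 4.4** *If $\bar Wd=0$, then $\xi=0$ and $\delta\gamma=0$.*

*Proof* Let $i\in I_0$. Multiply the rows (4) belonging to one index by $\bar\gamma^i_j$ and sum over $j\in J_i^0$. Since $\nabla_y\bar{\mathcal L}_i=0$, this gives $b_i^T\xi=0$.

Let $i\in C'$. By (4), $\eta^{C,i}\in E_i(\xi)$. By (3), this point is stationary for the concave function $H_i(\xi,\cdot)$ on $E_i(\xi)$, and hence a maximizer. So $H_i^*=H_i(\xi,\eta^{C,i})$ does not depend on $C$. Put $H_0^*=H_0(\xi)$.

Multiply (2) by $\xi^T$. The terms with $\delta\mu_i^C$ vanish, because $\delta\mu^C_i\ne0$ requires $i\in I_0$. Add the rows (3), multiplied by $\bar\mu_i^C(\eta^{C,i})^T$. The terms with $\delta\gamma^i$ cancel by (4), and we obtain

$$\sum_{i\in C}\bar\mu_i^CH_i^*=0\qquad\text{for every circuit }C .$$

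Each $\mu\in\Lambda$ is a nonnegative combination of the $\bar\mu^C$. Hence the sum in (A2) is nonpositive for all $\mu\in\Lambda$ and all $\eta^i\in E_i(\xi)$. This forces $\xi=0$.

Finally let $i\in P$, and take $\eta=\eta^{C,i}$ for a circuit containing $i$. Now $A_i^T\eta=0$ and $\nabla^2_{yy}\bar{\mathcal L}_i\eta=A_i\delta\gamma^i$, so $\eta^T\nabla^2_{yy}\bar{\mathcal L}_i\eta=0$. Semidefiniteness gives $\nabla^2_{yy}\bar{\mathcal L}_i\eta=0$. As $A_i$ has full column rank, $\delta\gamma^i=0$. □

**Lemma 4.5** *The solutions in Step 2 have the following properties.*

*(i) For each circuit $C$,*
$$\Theta_i(y^{C,i})=O(e^2)\quad(i\in C'),\qquad\sum_{i\in C}\mu^C_i\nabla_x\mathcal L_i(x,y^{C,i},\gamma^i)=O(e).$$

*(ii) For $i\in N$,*
$$\Theta_i(y^i)=O(e\|y^i-\bar y^i\|+e^2),\qquad h_{ij}(x,y^i)=O(e)\quad(j\in J_i^0).$$

*(iii) We have $\rho\to0$ uniformly as $e\to0$, and $\mu^C-\bar\mu^C=O(e+\rho)$.*

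*Proof* (i) Put $f_C=f(\bar x)$ if $0\in C$, and $f_C=0$ otherwise. Consider the function $S_C(\cdot;\bar\mu^C,\bar y)$ at $\bar x$. Its value is $f_C+O(e^2)$, because $h_{ij}(\bar w^i)=0$ for $j\in J_i^0$ and $h_i(\bar w^i)\le0$. Its gradient is $O(e)$, because $\sum_{i\in C}\bar\mu_i^Cb_i=0$. Strong convexity and the optimality of $(\mu^C,y^C)$ give

$$\Psi_C(\mu^C,y^C)\ge\Psi_C(\bar\mu^C,\bar y)\ge f_C-O(e^2).\tag{7}$$

For $y\in B(y^{i,0},1)$, Lipschitz continuity in $x$ yields

$$\|h_i(x,y)_+\|^2\ge\tfrac12\|h_i(\bar x,y)_+\|^2-O(e^2).\tag{8}$$

Moreover, by (1),

$$\mathcal L_i(\bar x,y,\gamma^i)=-R_i(y)-\sum_{j\in J_i}(\gamma_j^i-\bar\gamma_j^i)h_{ij}(\bar x,y)\le-R_i(y)+O(e)\,\|h_i(\bar x,y)_+\| .$$

Young's inequality now gives

$$\mathcal L_i(\bar x,y,\gamma^i)-\|h_i(x,y)_+\|^2\le-\tfrac14\Theta_i(y)+O(e^2).$$

Let $x'$ be the minimizer in (5) for $(\mu^C,y^C)$. Recall that $\mu^C_0=1$ if $0\in C$. Strong convexity yields

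$$\Psi_C(\mu^C,y^C)+\frac{\|x'-\bar x\|^2}{4\tau}\le S_C(\bar x;\mu^C,y^C)\le f_C-\frac14\sum_{i\in C'}\mu_i^C\Theta_i(y^{C,i})+O(e^2).$$

Comparison with (7) shows $\Theta_i(y^{C,i})=O(e^2)$ and $x'-\bar x=O(e)$. In particular, $x'$ is an interior point of $B(x^0,1)$. Therefore

$$\sum_{i\in C}\mu^C_i\nabla_x\mathcal L_i(x',y^{C,i},\gamma^i)=(x-x')/\tau=O(e).$$

Replacing $x'$ by $x$ changes the left hand side by $O(e)$.

(ii) Put $\sigma=\sum_{j\in J_i^0}\bar\gamma^i_j$ and $\lambda_j=\bar\gamma^i_j/\sigma$, and let

$$t=\sum_{j\in J_i^0}\lambda_jD_xh_{ij}(\bar w^i)\Delta=O(e).$$

Since $A_i$ has full column rank, there is $\eta=O(e)$ with $Dh_{ij}(\bar w^i)(\Delta,\eta)=t$ for all $j\in J_i$. The same equation follows for $j=0$, because $\sum_j\lambda_j\nabla_yh_{ij}(\bar w^i)=0$. Testing (6) with $\bar y^i+\eta$ shows that its minimal value is at most $t+O(e^2)$.

On the other hand, with $u=y^i-\bar y^i$,

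$$\max_{j\in J_i^0}h_{ij}(x,y^i)\ge\sum_{j\in J_i^0}\lambda_jh_{ij}(x,y^i)=\frac{R_i(y^i)}\sigma+t+O(e\|u\|+e^2).$$

Together with (8), this proves the estimate for $\Theta_i$. The values $h_{ij}(x,y^i)$, $j\in J_i^0$, are bounded above by $O(e)$. Their weighted mean is bounded below by $-O(e)$. So each of them is $O(e)$.

(iii) Along any sequence with $e\to0$, the solutions stay in compact sets. By (i) and (ii), all limit points of the indices lie in the sets $Y_0^i$. For a circuit, they also satisfy the equation in (A1) with positive multipliers. Hence they equal $\bar y^i$, and $\rho\to0$.

By (i), $\sum_{i\in C}(\mu_i^C-\bar\mu_i^C)b_i=O(e+\rho)$. The coefficient with index $\min C$ is zero, and the remaining $b_i$ are linearly independent. This gives the last claim. □

The distance $\rho$ may tend to zero much more slowly than $e$. The usual linearization error $O(\rho^2)$ is then useless, and Lemma 2.2 is needed. Put

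$$\varepsilon=e^2+e\rho+\min\{\rho_c^2,\ e\sqrt{\rho_c}\}.\tag{9}$$

By Lemma 4.5(iii), $\varepsilon=o(e)$.

**Lemma 4.6** *Let $\omega$ be the point formed in Step 3. Then $F(\omega)=O(e)$. Moreover, there is a direction $d$ with $\xi=x-\bar x$ and $\delta\gamma=\gamma-\bar\gamma$ such that*

$$F(\omega)=\bar Wd+O(\varepsilon).$$

*Proof* We first bound $F$. The components $h_{ij}(x,y^i)$, $i\in N$, and the upper level components are $O(e)$ by Lemma 4.5. Let $y=y^{C,i}$. By (1) and Lemma 4.5(i), $h_{ij}(x,y)=O(e)$ for $j\in J_i^0$.

The function $R_i$ is nonnegative and has a locally Lipschitz gradient. Hence $\|\nabla R_i(y)\|^2=O(R_i(y))$ near $\bar y^i$, and

$$\nabla_y\mathcal L_i(x,y,\gamma^i)=-\nabla R_i(y)+O(e)=O(e).$$

Thus $F(\omega)=O(e)$.

Next we expand $F$. Let $y$ be any index computed for constraint $i$, and put $u=y-\bar y^i$. By (1) and Lemma 4.5, $R_{ij}(y)=O(e^2+e\rho)$. So for $j\in J_i^0$,

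$$h_{ij}(x,y)=Dh_{ij}(\bar w^i)(\Delta,u)+R_{ij}(y)+O(e^2+e\rho)=Dh_{ij}(\bar w^i)(\Delta,u)+O(\varepsilon).\tag{10}$$

If $y=y^{C,i}$, then even $R_{ij}(y)=O(e^2)$, and Lemma 2.2 gives

$$\nabla h_{ij}(\bar x,y)=\nabla h_{ij}(\bar w^i)+\nabla^2h_{ij}(\bar w^i)(0,u)+O(\min\{\rho_c^2,e\sqrt{\rho_c}\}).$$

Passing from $\bar x$ to $x$ adds $\nabla^2h_{ij}(\bar w^i)(\Delta,0)+O(e^2+e\rho)$. Multiply by $-\gamma_j^i$ and sum over $j\in J_i^0$. With $\delta\gamma^i=\gamma^i-\bar\gamma^i$ and all derivatives taken with respect to $(x,y)$, we obtain

$$\nabla\mathcal L_i(x,y,\gamma^i)=\nabla\bar{\mathcal L}_i+\nabla^2\bar{\mathcal L}_i(\Delta,u)-\nabla v_{J_i}(\bar w^i)\delta\gamma^i+O(\varepsilon).\tag{11}$$

The left hand side of (10) and the $y$-part of the left hand side of (11) are $O(e)$. Consequently, for $u=u^{C,i}=y^{C,i}-\bar y^i$,

$$D_yh_{ij}(\bar w^i)u=O(e)\quad(j\in J_i^0),\qquad\nabla^2_{yy}\bar{\mathcal L}_iu=O(e).\tag{12}$$

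We now define $d$ by $\xi=\Delta$, $\delta\gamma=\gamma-\bar\gamma$, $\delta\mu^C=\mu^C-\bar\mu^C$ and

$$\eta^i=y^i-\bar y^i\quad(i\in N),\qquad\eta^{C,i}=\frac{\mu_i^C}{\bar\mu_i^C}\,u^{C,i}.$$

The scaling factor absorbs the product of $\delta\mu_i^C$ and $u^{C,i}$, which need not be $o(e)$. Indeed,

$$\mu_i^C\nabla^2_{xy}\bar{\mathcal L}_iu^{C,i}=\bar\mu_i^C\nabla^2_{xy}\bar{\mathcal L}_i\eta^{C,i}.$$

Sum the $x$-parts of (11) with weights $\mu_i^C$, using $\nabla f(x)=b_0+\nabla^2f(\bar x)\Delta+O(e^2)$ for $i=0$. This gives (2) up to an error $O(\varepsilon+e\|\delta\mu^C\|)=O(\varepsilon)$.

In (3) and (4), replacing $u^{C,i}$ by $\eta^{C,i}$ causes an error $O(e\|\delta\mu^C\|)=O(\varepsilon)$, by (12). So these rows agree with (10) and with the $y$-part of (11) up to $O(\varepsilon)$. □

*Proof of Theorem 4.3* By Lemma 4.5(iii), $\omega-\bar\omega=O(e+\rho)$, and this tends to zero with $e$. Lemmas 2.1 and 4.6 yield

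$$DF(\omega)_\tau^\dagger F(\omega)=\bar W^\dagger F(\omega)+O((e+\rho)e)=\bar W^\dagger\bar Wd+O(\varepsilon).$$

The vector $d-\bar W^\dagger\bar Wd$ lies in the kernel of $\bar W$. By Lemma 4.4, the $(x,\gamma)$-part of $\bar W^\dagger\bar Wd$ therefore equals that of $d$, which is $(x-\bar x,\gamma-\bar\gamma)$. Hence the error $e^+$ of the next iterate satisfies

$$e^+=O(\varepsilon).\tag{13}$$

Since $\varepsilon=o(e)$ uniformly, we have $e^+\le e/2$ for all sufficiently small $e$. By induction the estimates apply in every iteration, and (a) follows from (13) and Lemma 4.5(iii).

Now assume (G$_r$). Lemma 4.5(i) gives $\rho_c=O(e^{2/r})$. For $i\in N$ and $u=y^i-\bar y^i$, Lemma 4.5(ii) gives $\|u\|^r=O(e\|u\|+e^2)$, and so $\|u\|=O(e^{1/(r-1)})$. Since $r\ge2$, we get $\rho=O(e^{1/(r-1)})$.

The second entry of the minimum in (9) now shows $\varepsilon=O(e^{1+1/r})$, which proves (b). For $r=2$ we have $\rho=O(e)$, and the first entry shows $\varepsilon=O(e^2)$. This proves (c). □

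Condition (A2) can often be replaced by a geometric one. The next statement follows from Theorem 4.3 and Proposition A.1.

**Corollary 4.7** *Let Assumption 3.1 hold. At a reference point, suppose that $Y_0^i=\{\bar y^i\}$ for all $i\in I_0$, that (G$_2$) holds for all $i\in N$, and that for some $c>0$*

$$\max\{f(x)-f(\bar x),\ \varphi_i(x)\ (i\in I_0)\}\ge c\|x-\bar x\|^2\qquad\text{for all $x$ near }\bar x.\tag{14}$$

*Then the conclusions of Theorem 4.3 hold.*

In particular, suppose that every active constraint has a positive multiplier in some element of $\Lambda$. Then $N=\emptyset$, and unique lower level maximizers together with (14) suffice for superlinear convergence.

**Remark 4.8** Condition (14) implies quadratic growth of $f$ on $M$ at $\bar x$. The converse holds if $\operatorname{dist}(x,M)=O(\max_{i\in I_0}\varphi_i(x)_+)$ near $\bar x$, as one sees by comparing $x$ with a nearly closest point of $M$.

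**Remark 4.9** The proof of Lemma 4.5 uses optimality in Step 2 only to compare the computed point with one test point. Theorem 4.3 therefore remains true if the subproblems are solved by feasible points whose objective error is $O(e_k^2)$.

## 5 Examples

**Example 5.1** Linear convergence of the semismooth Newton method:

For a convex function $h$ consider

$$\min\ x\quad\text{s.t.}\quad-h(y)-x\le0\ \text{ for all $y\in\mathbb R$ with } y^2-4\le0 .\tag{15}$$

Suppose that $h$ has a unique minimizer $\bar y\in(-2,2)$. Then $\bar x=-h(\bar y)$, $\bar\mu=1$, $\bar\gamma=0$ and $b_1=-1$. Condition (A1) holds and (A2) is vacuous, so Theorem 4.3 applies.

Take $h(y)=y^4$ and the min function as $\psi$. Start the semismooth Newton method near the solution with $\mu=1$, $\gamma=0$ and $y\neq0$. It keeps $\mu$ and $\gamma$ fixed and produces

$$y^{k+1}=\tfrac23y^k,\qquad x^{k+1}=\tfrac13(y^k)^4 .$$

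Thus $x^k$ converges only linearly. Since $\|T(0,1,y,0)\|=O(|y|^3)$, there is also no Lipschitz error bound for $T$.

**Example 5.2** Design centering with a superellipse:

We maximize $x_3$ under the condition that the body

$$Y(x)=\{y\in\mathbb R^2\mid(y_1-x_1)^4+(y_2-x_2)^4-x_3^4\le0\}$$

lies in the triangle described by

$$g_1=-1-y_2\le0,\qquad g_{2,3}=\pm y_1+y_2-2^{3/4}\le0 .$$

The solution with $x_3>0$ is $\bar x=(0,0,1)$. Its contact points are $\bar y^1=(0,-1)$ and $\bar y^{2,3}=(\pm2^{-1/4},2^{-1/4})$. The vectors $b_1=(0,-1,1)$ and $b_{2,3}=(\pm1,1,2^{3/4})$ are linearly independent, so (A2) is vacuous. The only circuit is $\{0,1,2,3\}$.

At the corresponding zero, $T$ is differentiable, and the column of $DT$ belonging to the first coordinate of $y^1$ vanishes. No theorem based on CD-regularity can apply. In contrast,

$$R_1(y)=\tfrac14y_1^4+\big(\tfrac14y_2^4+y_2+\tfrac34\big)$$

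shows that (G$_4$) holds for $i=1$, while (G$_2$) holds for $i=2,3$. By Theorem 4.3, Algorithm 4.2 converges with q-order at least $5/4$.

**Example 5.3** Degeneracy in both levels:

Let $w$ be the smooth convex function with $w(0)=w'(0)=0$ and $w''(t)=\exp(-1/t^2)$ for $t\ne0$. Put

$$p_{1,2}(x)=\pm(x_1^2-x_2^2),\qquad p_{3,4}(x)=\pm2x_1x_2 .$$

We minimize $x_3$ subject to the four constraints

$$p_i(x)-x_3+x_1^2y_1-y_2\le0\qquad\text{for all }y\in Y(x),$$

where

$$Y(x)=\{y\in\mathbb R^2\mid w(y_1-x_2)-y_2\le0,\ -y_2\le0,\ y_2-1\le0\}.$$

At $\bar x=0$, each lower level problem has the unique maximizer $\bar y=0$ and the basic multiplier $(1,0,0)$. Linear independence and strict complementarity fail there. Since $\Theta_i(y_1,0)=w(y_1)+w(y_1)^2$, condition (G$_r$) fails for every $r$.

In the upper level, all $b_i$ with $i\geq1$ equal $(0,0,-1)$, and the circuits are the sets $\{0,i\}$. We have $H_i(\xi,\eta)=2p_i(\xi)$. Every combination of these forms has trace zero, so no single multiplier satisfies a second order sufficient condition. However, $\max_ip_i(\xi)>0$ whenever $(\xi_1,\xi_2)\ne0$. Hence (A2) holds, and Algorithm 4.2 converges q-superlinearly.

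We finally show that the behavior in Example 5.1 is not specific to the semismooth Newton method. An *evaluation method* is a deterministic procedure which produces evaluation points and approximations $x^k$ of $\bar x$. Both $x^k$ and the $(k+1)$st evaluation point may depend only on the starting point and on the values and derivatives, up to order three, of the data at the first $k$ evaluation points. The proof uses a resisting oracle in the style of Nemirovsky and Yudin [13].

**Proposition 5.4** *For every evaluation method there is a convex $h\in C^3(\mathbb R)$ with a unique minimizer $\bar y\in(-1,1)$ and the following property. There are starting points $z^l\to(\bar x,1,\bar y,0)$ for (15) and constants $\alpha_l,\theta_l>0$ such that the run from $z^l$ satisfies*

$$|x^k-\bar x|\ge\alpha_l\theta_l^{\,k}\qquad\text{for all }k .$$

*Proof* Let $\theta=1/10$. For $a\in\{-1/4,1/4\}$ and $d\in\{0,1/10\}$, choose a smooth convex function $\chi_{a,d}$ on $[-1,1]$ which equals $t^2$ near $\pm1$ and equals $d+\theta^2(t-a)^2$ for $|t-a|\le\theta$. Such a function exists: on each of the two intervals to be bridged, the slope of the chord lies strictly between the prescribed end slopes.

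Start with $h_0(t)=t^2$ and $c_0=m_0=0$. Suppose that on $K_s=[c_s-\theta^s,c_s+\theta^s]$ we have

$$h_s(t)=m_s+\theta^{4s}\big((t-c_s)/\theta^s\big)^2 .$$

At stage $s$ we choose $(a,d)$ and obtain $h_{s+1}$ by replacing $h_s$ on $K_s$ with $m_s+\theta^{4s}\chi_{a,d}((t-c_s)/\theta^s)$. The new function is smooth and convex. It has the required form on $K_{s+1}$, with

$$c_{s+1}=c_s+a\theta^s,\qquad m_{s+1}=m_s+d\theta^{4s}.$$

Since $\|h_{s+1}-h_s\|_{C^3}=O(\theta^s)$, the limit $h$ is convex and $C^3$. Outside $K_s$ it coincides with $h_s$, whose derivative does not vanish there. So $h$ has the unique minimizer $\bar y=\lim c_s$, and $\bar x=-\lim m_s$.

Run $l$ starts from $z^l=(-m_l,1,c_l,0)$. At stage $s=2^l(2k+1)$ we treat step $k$ of run $l$, and at stage $0$ we choose arbitrarily. Inductively, the results of the first $k$ evaluations of this run are already final. Hence $x^k$ and the next evaluation point are known.

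The two candidates for $K_{s+1}$ are disjoint. We choose $a$ so that the $y$-coordinate of the next evaluation point lies outside $K_{s+1}$. Later stages then do not change the result of this evaluation.

The two choices of $d$ confine $\bar x$ to two intervals whose distance is at least $\theta^{4s}/20$. We choose $d$ so that $|x^k-\bar x|\ge\theta^{4s}/40$. As $s=2^l(2k+1)$, this is the assertion. □

With a bounded number of evaluations per iteration, such a method thus converges at best linearly from starting points arbitrarily close to the solution, although Assumption 4.1 holds.

## 6 Final remarks

For convex lower level functions, Theorem 4.3 shows that none of the three conditions in the Reduction Ansatz is needed for superlinear convergence. Upper level linear independence is not needed either, and the strong second order condition can be weakened to (A2). Lower level curvature enters only through the order of convergence.

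The result has a price. Each iteration solves convex subproblems, and by Proposition 5.4 these cannot be replaced by a bounded number of derivative evaluations. The tolerance $\tau$ must lie below a threshold that depends on the problem, and the region of convergence depends on $\tau$. The number of circuits may be exponential in the number of active constraints, although there is at most one under upper level linear independence. We have not tested the method numerically.

We do not know whether the order $1+1/r$ is sharp, whether (A1) can be dropped, or whether (14) alone suffices for some superlinear method when flat lower level problems occur among the constraints in $N$.

## Appendix A

### A.1 Quadratic growth and the second order condition

**Proposition A.1** *Under the hypotheses of Corollary 4.7, Assumption 4.1 holds.*

*Proof* Condition (A1) is clear. Suppose that $\xi\ne0$ violates (A2). Replacing $\xi$ by $-\xi$ if necessary, we may assume $b_0^T\xi\le0$. For $\zeta\in\mathbb R^n$ put $x(t)=\bar x+t\xi+t^2\zeta$ with $t\downarrow0$.

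We construct numbers $c_i$, independent of $\zeta$, such that

$$\varphi_i(x(t))_+\le t^2(b_i^T\zeta+c_i)_++o(t^2)\qquad(i\in I_0).\tag{16}$$

Only points $y$ with $h_i(x(t),y)\le0$ matter for (16). These tend to $\bar y^i$ uniformly. Indeed, $\max_jh_{ij}(\bar x,\cdot)$ is zero at $\bar y^i$ and has a positive minimum on every sphere around $\bar y^i$. For small $t$, continuity and convexity then show that $\max_jh_{ij}(x(t),\cdot)$ is positive outside that sphere.

*Case 1: $i\in P$.* Some circuit contains $i$, and (A2) is violated. Hence the concave quadratic $H_i(\xi,\cdot)$ is bounded above on $E_i(\xi)$. Let $\eta$ be a maximizer and $2c_i$ the maximal value. There is $\delta\gamma$ with

$$\nabla^2_{yx}\bar{\mathcal L}_i\xi+\nabla^2_{yy}\bar{\mathcal L}_i\eta=A_i\delta\gamma .$$

Put $y(t)=\bar y^i+t\eta$ and $\gamma(t)=\bar\gamma^i+t\delta\gamma$, which is positive for small $t$. Since $b_i^T\xi=0$ and $v_{J_i}(x(t),y(t))=O(t^2)$, Taylor expansion gives

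$$\mathcal L_i(x(t),y(t),\gamma(t))=t^2(b_i^T\zeta+c_i)+o(t^2),\qquad\nabla_y\mathcal L_i(x(t),y(t),\gamma(t))=O(t^2).$$

For the relevant points $y$, feasibility and concavity yield

$$g_i(x(t),y)\le\mathcal L_i(x(t),y,\gamma(t))\le t^2(b_i^T\zeta+c_i)+o(t^2)+O(t^2)\|y-y(t)\| .$$

As $\|y-y(t)\|\to0$, this proves (16).

*Case 2: $i\in N$.* Put $\Delta=x(t)-\bar x$ and $u=y-\bar y^i$. The relevant points satisfy $\|h_i(\bar x,y)_+\|=O(\|\Delta\|)$. So (G$_2$) gives $R_i(y)\ge c\|u\|^2-O(\|\Delta\|^2)$, and

$$g_i(x(t),y)\le\mathcal L_i(x(t),y,\bar\gamma^i)\le-R_i(y)+b_i^T\Delta+O(\|\Delta\|\|u\|+\|\Delta\|^2)\le b_i^T\Delta+\kappa_i\|\Delta\|^2 .$$

The constant $\kappa_i$ does not depend on $\zeta$. Thus (16) holds with $c_i=\kappa_i\|\xi\|^2$.

Finally put $c_0=H_0(\xi)/2$. Every $\mu\in\Lambda$ vanishes on $N$, so the violation of (A2) gives $\sum_i\mu_ic_i\le0$ for all $\mu\in\Lambda$. By Farkas' lemma there is $\zeta$ with $b_i^T\zeta+c_i\le0$ for all $i\in\{0\}\cup I_0$. For this $\zeta$ we have $f(x(t))-f(\bar x)\le o(t^2)$, and $\varphi_i(x(t))\le o(t^2)$ by (16). This contradicts (14). □

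### A.2 Convexity of the subproblems

If $\phi$ is concave on a convex set $K$, its perspective $(\mu,s)\mapsto\mu\,\phi(s/\mu)$ is concave on the convex set $\{(\mu,s)\mid\mu>0,\ s\in\mu K\}$ [1, Sect. 3.2.6]. For fixed $x'$ and $\gamma^i\ge0$, this applies to

$$\phi(y)=\mathcal L_i(x',y,\gamma^i)-\|h_i(x,y)_+\|^2,\qquad K=B(y^{i,0},1).$$

A pointwise minimum of concave functions is concave. Hence $\Psi_C$ is concave in the variables $(\mu_i,\mu_iy^i)$, as stated after Algorithm 4.2.
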